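# Proximal alternating minimization with negative inertia: convergence, period two and universality

Claude

*Autonomous unpublished manuscript*

## Abstract

The inertial proximal alternating minimization algorithm of Zhang and He pulls each proximal centre back towards the preceding iterate. On semialgebraic problems, its bounded sequences are known to converge when the relative size $\theta$ of this pull is below $1/2$. We study the range $\theta\ge 1/2$, with constant parameters, for $L(x,y)=f(x)+\frac{\rho}{2}\|x-y\|^2+g(y)$ with $f,g$ semialgebraic. If $\rho=0$, every bounded sequence converges to an orbit of period at most two. If $\rho>0$ and $\theta>1/2$, suitable Lipschitz $f,g$ and initial points make the algorithm iterate any given continuous semialgebraic self-map of a compact set. If $\rho>0$ and $\theta=1/2$, they make it run a Mann iteration of any such map of a compact convex set, with steps of order $j^{-\gamma}$, for every rational $\gamma\in(1/2,1]$. This is impossible in general for $\gamma\le1/2$. In particular, at $\theta=1/2$ a bounded sequence can fail to converge although its steps tend to zero and all its cluster points are critical.

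**Keywords:** nonconvex nonsmooth optimization; proximal alternating minimization; negative inertia; semialgebraic function; period two; universality

## 1 Introduction

Many nonconvex and nonsmooth problems ask for a minimizer of a function of two blocks of variables,

$$L(x,y)=f(x)+R(x,y)+g(y),\tag{1}$$

in which only the coupling $R$ is smooth. The basic example is the relaxation

$$L_\rho(x,y)=f(x)+\frac{\rho}{2}\|x-y\|^2+g(y)\tag{2}$$

of the problem of minimizing $f+g$.

Attouch, Bolte, Redont and Soubeyran [1] proved the convergence of proximal alternating minimization for (1) under the Kurdyka-Łojasiewicz (KL) property. Inertial relatives of their method are studied in [2–5]. We consider the version of Zhang and He [6] with constant parameters. Write $z_k=(x_k,y_k)$. Given $z_0,z_1$, it computes, for $k\ge2$,

$$x_k\in\operatorname*{argmin}_x\Big\{L(x,y_{k-1})+\frac1{2\lambda}\|x-x_{k-1}\|^2+\alpha\langle x,x_{k-1}-x_{k-2}\rangle\Big\},\tag{3}$$

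$$y_k\in\operatorname*{argmin}_y\Big\{L(x_k,y)+\frac1{2\mu}\|y-y_{k-1}\|^2+\beta\langle y,y_{k-1}-y_{k-2}\rangle\Big\}.\tag{4}$$

We work under the following assumptions.

- (H1) $f$ and $g$ are proper, lower semicontinuous and semialgebraic;
- (H2) $R$ is semialgebraic and $C^1$, and $\nabla R$ is Lipschitz on bounded sets;
- (H3) $L$ is bounded below;
- (H4) $\lambda,\mu>0$ and $\alpha,\beta\ge0$.

The sign of the inertial term in (3) is unusual. Completing the square shows that the proximal centre is $x_{k-1}-\alpha\lambda(x_{k-1}-x_{k-2})$, so the inertia is *negative*. Its size is measured by

$$\theta=\max\{\alpha\lambda,\beta\mu\}.$$

After a rescaling, the theorem of [6] gives convergence for $\theta<1/2$. The sign plays no role in that proof, nor in [4], where both signs are admitted.

We ask what negative inertia does when $\theta\ge1/2$. It can certainly oscillate: if $R=0$, $f$ is the indicator of $\{-1,1\}$ and $\alpha\lambda\ge1/2$, then $x_k=(-1)^k$ satisfies (3). Is such an oscillation the only way in which a bounded sequence can fail to converge? We obtain the following answer.

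1. It is the only way if $R=0$. If $\alpha,\beta>0$, it is also the only way for any $R$ when the blocks are updated in parallel (Theorem 3.1).
2. For $L_\rho$ with any $\rho>0$ and $\theta>1/2$, the algorithm can iterate any continuous semialgebraic self-map of a compact set. In particular, it can be chaotic (Theorem 3.2).
3. For $L_\rho$ with any $\rho>0$ and $\theta=1/2$, the key function of [6] is still nonincreasing. Nevertheless, the algorithm can run a Mann iteration [7] of any continuous semialgebraic self-map of a compact convex set, with steps of order $j^{-\gamma}$, for any rational $\gamma\in(1/2,1]$ (Theorem 3.3). The bound $\gamma>1/2$ is sharp (Theorem 3.4).

In statements 2 and 3 the parameters are prescribed, while the dimension, the functions $f,g$ and the initial points are constructed. The functions are Lipschitz, coercive and semialgebraic, and every subproblem encountered has a unique solution.

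Statement 1 is a short consequence of [1], combined with the doubling of variables behind the period-two theorems of Goles and Olivos [8] and Poljak and Turzík [9]. Statements 2 and 3 are the main contribution. The closest results known to us concern cycles of the heavy-ball method on smooth strongly convex functions [10–12]. Our Lemma 3.4 adapts the roots-of-unity cycles of Goujaud, Taylor and Dieuleveut [11]. Recovering a function from a prescribed trajectory follows Rockafellar's treatment of cyclic monotonicity [13]. Nonconvergence with vanishing steps is known for convex functions without a semialgebraicity assumption [14], and for semialgebraic problems with diminishing step sizes [15]. Here the data are semialgebraic and the step sizes are fixed. Universality theorems for other dynamics appear in [16, 17].

Section 2 collects the results we quote and defines what it means to reproduce a recursion. Section 3 contains the proofs, and Section 4 concludes.

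## 2 Preliminaries

Norms are Euclidean, and $\mathbb C$ is identified with $\mathbb R^2$. A point $z$ is *critical* for $L$ if $0\in\partial L(z)$, where $\partial$ is the limiting subdifferential. Sums, compositions and partial minima of semialgebraic functions are semialgebraic. Proper lower semicontinuous semialgebraic functions have the KL property [18]. We therefore have the following two results.

**Lemma 2.1** ([1], Theorem 9 of the arXiv version) *Assume (H1)-(H4) and $\alpha=\beta=0$. Every bounded sequence generated by (3)-(4) satisfies $\sum_k\|z_k-z_{k-1}\|<\infty$ and converges to a critical point of $L$.*

**Lemma 2.2** ([6], Theorem 3.1) *Under (H1)-(H4), the same conclusion holds if $\max\{\alpha,\beta\}\max\{\lambda,\mu\}<1/2$.*

**Definition 2.1** Fix $\lambda,\mu,\alpha,\beta,\rho$. Let $K\subset\mathbb R^d$ be compact, and let $T_j:K\to K$ for $j\ge0$. The algorithm *reproduces* the recursion $s_{j+1}=T_j(s_j)$ if there exist integers $n,N\ge1$, Lipschitz coercive semialgebraic functions $f,g:\mathbb R^n\to\mathbb R$, a linear map $\Pi:\mathbb R^n\to\mathbb R^d$ and a continuous map $\iota:K\to\mathbb R^{4n}$ with the following properties. For every $s_0\in K$, if $L=L_\rho$ and $(z_0,z_1)=\iota(s_0)$, then

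- (i) each subproblem (3), (4) has exactly one solution, and $\{z_k\}$ is bounded;
- (ii) $\Pi x_{jN}=s_j$ for all $j\ge0$.

For a convex set $K$, a map $T:K\to K$ and steps $\varepsilon_j\in(0,1]$, the *Mann iteration* is

$$s_{j+1}=s_j+\varepsilon_j(Ts_j-s_j).\tag{5}$$

It is the Euler scheme for the vector field $T-I$. The following instance will serve as a test.

**Lemma 2.3** *Let $K$ be the closed unit disc of $\mathbb C$, let $Ts=e^{\mathrm i\pi/4}s/\max\{|s|,1/\sqrt2\}$, and let $s_0=1$. Then (5) satisfies $|s_{j+2}-s_j|\ge\varepsilon_j/3$. If $\sum_j\varepsilon_j=\infty$, then $\{s_j\}$ does not converge.*

*Proof* If $|s_j|\ge1/\sqrt2$, then

$$s_{j+1}=\frac{s_j}{|s_j|}\Big((1-\varepsilon_j)|s_j|+\frac{\varepsilon_j}{\sqrt2}+\mathrm i\frac{\varepsilon_j}{\sqrt2}\Big),$$

and the real part of the bracket lies in $[1/\sqrt2,1]$. By induction, $|s_j|\ge1/\sqrt2$ for all $j$. At step $j$ the argument increases by an angle between $\arctan(\varepsilon_j/\sqrt2)$ and $\pi/4$. Hence $|s_{j+2}-s_j|\ge\sin(\arctan(\varepsilon_j/\sqrt2))/\sqrt2\ge\varepsilon_j/3$. If $\sum_j\varepsilon_j=\infty$, the sequence winds around the origin infinitely often while staying away from it. □

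## 3 The dynamics of the algorithm

We first prove the restrictions that bounded sequences obey. We then develop a method for prescribing the iterates, and apply it above and at the threshold $\theta=1/2$. Throughout,

$$a_1=\frac1\lambda-\alpha,\qquad a_2=\alpha,\qquad b_1=\frac1\mu-\beta,\qquad b_2=\beta.$$

### 3.1 Restrictions on the iterates

**Lemma 3.1** *Assume (H1)-(H4), and let $\{z_k\}$ be a bounded sequence generated by (3)-(4).*

- (i) *If $\theta<1/2$, then $\sum_k\|z_k-z_{k-1}\|<\infty$ and $\{z_k\}$ converges to a critical point of $L$.*
- (ii) *If $\theta\le1/2$, then $H_k=L(z_k)+\frac\alpha2\|x_k-x_{k-1}\|^2+\frac\beta2\|y_k-y_{k-1}\|^2$ is nonincreasing for $k\ge2$, and $\sum_k\|z_k-z_{k-2}\|^2<\infty$.*

*Proof* (i) The substitution $y=\sqrt{\mu/\lambda}\,\tilde y$ replaces $(\mu,\beta)$ by $(\lambda,\beta\mu/\lambda)$. Lemma 2.2 then applies.

(ii) Compare $x_k$ with $x_{k-1}$ in (3), and $y_k$ with $y_{k-1}$ in (4). Use the identity

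$$2\langle x_k-x_{k-1},x_{k-1}-x_{k-2}\rangle=\|x_k-x_{k-2}\|^2-\|x_k-x_{k-1}\|^2-\|x_{k-1}-x_{k-2}\|^2$$

and its analogue for $y$. This gives

$$H_{k-1}-H_k\ge\frac\alpha2\|x_k-x_{k-2}\|^2+\Big(\frac1{2\lambda}-\alpha\Big)\|x_k-x_{k-1}\|^2+\frac\beta2\|y_k-y_{k-2}\|^2+\Big(\frac1{2\mu}-\beta\Big)\|y_k-y_{k-1}\|^2.$$

In each block, both coefficients are nonnegative and at least one is positive. Summing and using (H3) completes the proof. □

The *parallel variant* of the algorithm is obtained by replacing $L(x_k,y)$ with $L(x_{k-1},y)$ in (4).

**Theorem 3.1** (Period two) *Assume (H1)-(H4). Let $\{z_k\}$ be bounded and generated either by (3)-(4) with $R=0$, or by the parallel variant with $\alpha,\beta>0$. Then $\sum_k\|z_k-z_{k-2}\|<\infty$. In particular, $\{z_{2k}\}$ and $\{z_{2k+1}\}$ converge.*

*Proof* Consider the parallel variant. Let $F(z)=f(x)+g(y)$ on a closed ball containing the sequence, and $F=+\infty$ elsewhere. Define the symmetric function

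$$\Psi(z,z')=F(z)+F(z')+R(x,y')+R(x',y)+\frac{a_1}2\|x-x'\|^2+\frac{b_1}2\|y-y'\|^2.$$

Up to a constant, the last two terms of (3) equal $\frac{a_1}2\|x-x_{k-1}\|^2+\frac\alpha2\|x-x_{k-2}\|^2$, and similarly in (4). Thus

$$z_k\in\operatorname*{argmin}_z\Big\{\Psi(z,z_{k-1})+\frac\alpha2\|x-x_{k-2}\|^2+\frac\beta2\|y-y_{k-2}\|^2\Big\}.$$

After a rescaling of coordinates, $\{(z_{2k},z_{2k+1})\}$ is generated by proximal alternating minimization of $\Psi$ without inertia. The function $\Psi$ satisfies (H1)-(H3), since it is lower semicontinuous and its domain is bounded. Lemma 2.1 gives the claim.

If $R=0$, the blocks evolve independently. The same argument applies to a block with a positive inertial parameter, and Lemma 2.1 applies directly to a block without inertia. □

### 3.2 Prescribing the iterates

From now on $L=L_\rho$ with $\rho>0$, unless stated otherwise. The two subproblems minimize

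$$f(x)+\tfrac12\big(\rho+\tfrac1\lambda\big)\|x\|^2-\langle p_k,x\rangle\quad\text{and}\quad g(y)+\tfrac12\big(\rho+\tfrac1\mu\big)\|y\|^2-\langle q_k,y\rangle,$$

where the *inputs* are

$$p_k=\rho y_{k-1}+a_1x_{k-1}+a_2x_{k-2},\qquad q_k=\rho x_k+b_1y_{k-1}+b_2y_{k-2}.\tag{6}$$

Let $M$ be a compact semialgebraic set, let $\Theta:M\to M$ be continuous and semialgebraic, and let $N\ge6$ be even. A *program* consists of continuous semialgebraic maps

$$X_i,Y_i:M\to\mathbb R^n,\qquad\varphi_i,\psi_i:M\to\mathbb R,\qquad i=0,\dots,N-1.$$

We call $i$ the *phase* and $\varphi_i,\psi_i$ the *potentials*. The *run* from $m_0\in M$ is the sequence

$$x_{jN+i}=X_i(m_j),\qquad y_{jN+i}=Y_i(m_j),\qquad m_j=\Theta^j(m_0).$$

Consider a time $k=jN+i\ge2$ of a run, put $m=m_j$, and compute $p_k,q_k$ from (6). The *gaps* at a competitor $(i',m')\in\{0,\dots,N-1\}\times M$ are

$$D^x=\varphi_{i'}(m')-\varphi_i(m)-\langle p_k,X_{i'}(m')-X_i(m)\rangle,$$

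$$D^y=\psi_{i'}(m')-\psi_i(m)-\langle q_k,Y_{i'}(m')-Y_i(m)\rangle.$$

We add programs by placing them in orthogonal groups of coordinates and adding their potentials. Their gaps then add. Multiplying the maps by $c$ and the potentials by $c^2$ multiplies the gaps by $c^2$.

**Lemma 3.2** *For every program there are Lipschitz coercive semialgebraic functions $f,g$ with the following property. If all gaps of a run are positive for $(i',m')\ne(i,m)$, then the run is generated by (3)-(4), and each of its subproblems has exactly one solution.*

*Proof* Put $c=\rho+1/\lambda$. Choose $\Lambda$ larger than the supremum of $\|cX_{i'}(m')-p_k\|$ over all runs, times and competitors; this supremum is finite. Define

$$f(x)=\min_{i',m'}\Big\{\varphi_{i'}(m')-\frac c2\|X_{i'}(m')\|^2+\Lambda\|x-X_{i'}(m')\|\Big\}.$$

This function is Lipschitz, coercive and semialgebraic. By the choice of $\Lambda$, the convex function

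$$x\mapsto\Lambda\|x-X_{i'}(m')\|+\frac c2\|x\|^2-\langle p_k,x\rangle$$

has the unique minimizer $X_{i'}(m')$. Hence the solutions of (3) are the points $X_{i'}(m')$ for which $(i',m')$ minimizes $\varphi_{i'}(m')-\langle p_k,X_{i'}(m')\rangle$. By hypothesis, the only such pair is $(i,m)$. The function $g$ is defined in the same way. □

The next lemma lets us alter the gaps within each phase, at a controlled cost between different phases.

**Lemma 3.3** *Let $\delta:M\to[0,\infty)$ satisfy $\delta/2\le\delta\circ\Theta\le\delta$. Let $U_i,V_i,E_i$ be continuous semialgebraic vector-valued maps on $M$ with norms at most $\delta$, where $U_i,V_i$ have the same dimension. There is a program with $D^y=0$ such that*

$$D^x=\langle U_i(m),V_i(m')-V_i(m)\rangle+\|E_i(m')-E_i(m)\|^2\quad\text{if }i'=i,$$

*and $|D^x|\le C(\delta(m)^2+\delta(m')^2)$ for all $i'$. Its maps $X_i$ are bounded by $C\delta$, and $E_i$ is a component of $X_i$. The constant $C$ depends only on $N$ and the parameters. The same holds with the blocks exchanged.*

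*Proof* Since $a_1+a_2>0$, there is $e\in\{1,2\}$ with $a_e\ne0$. Set $Y_i=0$, $\psi_i=0$ and $\varphi_i=\|E_i\|^2$. For each phase $i$ reserve a group of coordinates, in which

$$x_{jN+i}=(V_i,E_i)(m_j),\qquad x_{jN+i-e}=a_e^{-1}(-U_i,2E_i)(m_j),$$

and $x_k=0$ at all other times. If $i<e$, the second value is a function of $m_{j-1}$, because $m_j=\Theta(m_{j-1})$. So this defines a program.

In this group the input is $(-U_i,2E_i)(m)$ at phase $i$, and it is zero at phase $i-e \pmod N$. At the remaining phases the map $X$ vanishes in this group. The formula for $i'=i$ follows.

The values of the run at times $k-2,k-1,k$ are bounded by $C\delta(m)$, and each competitor is bounded by $C\delta(m')$. This gives the general bound. The argument for the second block uses $b_1+b_2>0$. □

It remains to make the algorithm pass through the phases in the right order. The following periodic sequence separates phases of equal parity.

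**Lemma 3.4** *There exist an even $N\ge6$, numbers $W,W'>0$ and $N$-periodic sequences $\bar x_k,\bar y_k\in\mathbb C^3$ whose inputs $\bar p_k,\bar q_k$ satisfy*

$$\langle\bar p_k,\bar x_{k'}\rangle=W\cos\frac{2\pi(k-k')}N,\qquad\langle\bar q_k,\bar y_{k'}\rangle=W'\cos\frac{2\pi(k-k')}N$$

*whenever $k-k'$ is even.*

*Proof* Put $\omega=2\pi/N$ and $\zeta=e^{\mathrm i\omega}$. For $A,B>0$, let

$$\bar x_k=\big((-\zeta)^k,\ A\zeta^k,\ 0\big),\qquad\bar y_k=\big(-\mathrm i(-\zeta)^k,\ 0,\ B\zeta^k\big).$$

For even $k-k'$, the two inner products are $\operatorname{Re}(W\zeta^{k-k'})$ and $\operatorname{Re}(W'\zeta^{k-k'})$, where

$$W=\mathrm i\rho\zeta^{-1}-a_1\zeta^{-1}+a_2\zeta^{-2}+A^2(a_1\zeta^{-1}+a_2\zeta^{-2}),$$

$$W'=\mathrm i\rho-b_1\zeta^{-1}+b_2\zeta^{-2}+B^2(b_1\zeta^{-1}+b_2\zeta^{-2}).$$

As $N\to\infty$, the part of $W$ that does not contain $A$ stays bounded, and its imaginary part tends to $\rho>0$. Moreover,

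$$a_1\zeta^{-1}+a_2\zeta^{-2}=\frac1\lambda-\mathrm i\Big(\frac1\lambda+\alpha\Big)\omega+O(\omega^2).\tag{7}$$

For large $N$ we can therefore choose $A$ so that $W$ is real. Then $A^2\to\infty$, so $W>0$ for large $N$. The choice of $B$ is analogous. □

We fix this $N$, which depends only on the parameters.

**Remark 3.1** Suppose that $(\tilde x_k,\tilde y_k)$ is generated with $(f,\lambda,\alpha)$ and $(g,\mu,\beta)$ exchanged. Then $(x_k,y_k)=(\tilde y_k,\tilde x_{k+1})$ is generated with the original data. In both constructions below, $s_j$ can be read linearly from either block at time $jN$. We may therefore assume that $\theta=\alpha\lambda$.

### 3.3 Above the threshold

**Theorem 3.2** (Universality) *Assume (H4), $\rho>0$ and $\theta>1/2$. Let $K\subset\mathbb R^d$ be compact and semialgebraic, and let $T:K\to K$ be continuous and semialgebraic. Then the algorithm reproduces $s_{j+1}=Ts_j$. Moreover, $\iota$ is injective and $(z_{jN},z_{jN+1})=\iota(s_j)$ for all $j$.*

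*Proof* Take $M=K$ and $\Theta=T$. We add three programs.

The first is $X_i=\bar x_i$, $Y_i=\bar y_i$, with zero potentials. By Lemma 3.4, its gaps vanish if $i'=i$ and are positive if $i'-i$ is even and nonzero.

The second is $X_i=(-1)^i$, $Y_i=(-1)^i\epsilon$, with zero potentials. Its gaps vanish if $i'-i$ is even. If $i'-i$ is odd, they are

$$D^x=2(a_2-a_1-\rho\epsilon),\qquad D^y=2\epsilon\big(\rho+\epsilon(b_2-b_1)\big).$$

Since $a_2-a_1=2\alpha-1/\lambda>0$, both are positive for small $\epsilon>0$. Multiply this program by a large constant. The sum of the first two programs then has zero gaps for $i'=i$, and gaps at least some $c>0$ for $i'\ne i$.

For the third, apply Lemma 3.3 to both blocks with $U_i=V_i=0$, $E_i(s)=\epsilon's$ and the constant $\delta=\epsilon'\max_K\|s\|$. For small $\epsilon'>0$, the total gaps remain positive when $i'\ne i$. When $i'=i$ they equal $\epsilon'^2\|s'-s\|^2$.

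Lemma 3.2 now applies to every run. Both $x_{jN}$ and $y_{jN}$ contain the component $\epsilon's_j$, and $(z_{jN},z_{jN+1})$ is a continuous function of $s_j$. □

Thus the $N$th iterate of the algorithm has a compact invariant set on which it is topologically conjugate to $T$. Taking $Ts=4s(1-s)$ on $[0,1]$ gives positive topological entropy and periodic orbits of arbitrarily large period.

**Remark 3.2** Theorem 3.1 depends on the sign of the inertia. Suppose that $R=0$ and $-3/2<\alpha\lambda<-1/2$, which is ordinary extrapolation. By (7), for large $N$ the argument of $a_1\zeta^{-1}+a_2\zeta^{-2}$ has modulus less than $\omega/2$. Hence $X_i=\zeta^i$, with zero potentials, has $D^x>0$ for all $i'\ne i$. The proofs of Lemmas 3.2 and 3.3 for the first block use neither the sign of $\alpha$ nor $\rho>0$. So a single block can already iterate any $T$ as in Theorem 3.2.

### 3.4 At the threshold

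We now assume $\alpha\lambda=1/2$, so that $a_1=a_2=\alpha$. By Lemma 3.1(ii), the periodic motion used above must die out. We let its amplitude decay, and we move the state by amounts smaller than that amplitude.

Let $K$ be compact, convex and semialgebraic, and let $T:K\to K$ be continuous and semialgebraic. After a dilation, $K$ lies in the ball of radius $1/2$ about the origin. Given a rational $\gamma\in(1/2,1]$, choose positive integers $l,\nu$ with

$$l+1=\gamma\nu,\qquad 2l-2>\nu+2.\tag{8}$$

This is possible because the inequality reads $(2\gamma-1)\nu>6$. Note that $2\le l<\nu$. Define

$$\tau(r)=r-r^{\nu+1},\qquad r_i=\tau^{i+3}(r),\qquad\Delta_i=r_{i-1}-r_i=r_{i-1}^{\nu+1},$$

where powers of $\tau$ denote iterates. Each $r_i$ is a polynomial in $r$ of the form $r+O(r^{\nu+1})$. For a small $r_*>0$, put

$$M=K\times[0,r_*],\qquad\Theta(s,r)=\big(s^+,\tau^N(r)\big),\qquad s^+=s+r^{l+1}(Ts-s).$$

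We write $m=(s,r)$, $m'=(s',r')$ and $\bar r=\max\{r,r'\}$. All estimates below hold for sufficiently small $r_*$. The positive constants $c,C$ and the implied constants do not depend on $r_*$.

The next two programs are given by formulas that make sense for $-2\le i\le N-1$. They satisfy $X_{i+N}=X_i\circ\Theta$ and $Y_{i+N}=Y_i\circ\Theta$ for $i=-2,-1$. Their inputs are therefore $p_k=P_i(m)$ and $q_k=Q_i(m)$, where

$$P_i=\rho Y_{i-1}+\alpha(X_{i-1}+X_{i-2}),\qquad Q_i=\rho X_i+b_1Y_{i-1}+b_2Y_{i-2}.$$

**Lemma 3.5** *Let $X_i=r_i^{l-1}\bar x_i$ and $Y_i=r_i^{l-1}\bar y_i$. There are potentials for which each gap $D\in\{D^x,D^y\}$ satisfies*

- (i) *$D\ge0$ if $i'=i$;*
- (ii) *$D\ge c\bar r^{2l-2}$ if $i'-i$ is even and nonzero;*
- (iii) *$D\ge-C\bar r^{2l-2}$ if $i'-i$ is odd.*

*Proof* The input $P_i=r^{l-1}\bar p_i+O(r^l)$ is a polynomial in $r$. So is the potential

$$\varphi_i(r)=\int_0^r\langle P_i,dX_i\rangle=\frac W2r^{2l-2}+O(r^{2l-1}).$$

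For $i'=i$,

$$D^x=\int_r^{r'}\langle P_i(t)-P_i(r),\bar x_i\rangle\,d\big(r_i(t)^{l-1}\big)\ge0,$$

because $\langle P_i(t),\bar x_i\rangle$ and $r_i(t)$ increase on $[0,r_*]$. In general,

$$D^x=\frac W2\big(r^{2l-2}+r'^{\,2l-2}\big)-(rr')^{l-1}\langle\bar p_i,\bar x_{i'}\rangle+O(\bar r^{2l-1}).$$

This gives (iii), and (ii) follows from Lemma 3.4. The proof for $D^y$ is the same. □

The second program carries the state and separates phases of opposite parity. Map $K$ into the unit sphere by the Lipschitz map $u(s)=(s,\sqrt{1-\|s\|^2})$, and put

$$u_i=\begin{cases}u(s),&i\le1,\\u(s^+),&i\ge2,\end{cases}\qquad v=u(s^+)-u(s).$$

Then $v=O(r^{l+1})$ and $|\langle v,u_i\rangle|=\|v\|^2/2$. Define

$$\begin{aligned}\xi_i&=\alpha(u_{i-1}+u_{i-2}-2u_i),\\\eta_i&=\alpha r_{i-2}(u_{i-2}-u_i)-\alpha r_{i-1}(u_{i-1}-u_i),\\\chi_i&=b_1(u_{i-1}-u_i)+b_2(u_{i-2}-u_i).\end{aligned}$$

These are bounded multiples of $v$, and they vanish unless $i\in\{2,3\}$. For $i\in\{1,2,3\}$, set

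$$w_i=-\frac{\xi_{i+1}+r_{i+1}\eta_{i+1}+\chi_i}{\rho(r_i+r_{i+1})},\qquad e_i=r_iw_i+\frac{\chi_i}\rho,$$

with $w_i=0$ at $r=0$. For all other $i$, set $w_i=e_i=0$. Finally, let $h_i=\eta_i+\rho w_{i-1}$. These choices give, for $0\le i<N$,

$$\xi_i+\rho e_{i-1}=-r_ih_i,\qquad\rho e_i=\chi_i+\rho r_iw_i.\tag{9}$$

The vectors $w_i$ and $h_i$ are multiples of $v$ with coefficients $O(1/r)$. Hence

$$w_i,h_i,e_i,\chi_i=O(r^l),\qquad\langle w_i,u_i\rangle,\ \langle h_i,u_i\rangle=O(r^{2l+1}).\tag{10}$$

In particular, they are continuous at $r=0$. The program has four groups of coordinates:

$$\begin{aligned}X_i&=\big(u_i,\ 0,\ (-1)^ir_iu_i,\ (-1)^ir_i\big),\\Y_i&=\big(e_i,\ u_i,\ (-1)^{i+1}w_i,\ (-1)^i\alpha\Delta_i/\rho\big).\end{aligned}\tag{11}$$

**Lemma 3.6** *There are potentials for (11) for which each gap $D\in\{D^x,D^y\}$ satisfies*

- (i) *$D\ge-C\bar r^{2l}$ if $i'-i$ is even;*
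- (ii) *$D\ge c\bar r^{\nu+2}-C\bar r^{2l}$ if $i'-i$ is odd;*
- (iii) *$D\ge-\langle U_i(m),V_i(m')-V_i(m)\rangle-\|E_i(m')-E_i(m)\|^2$ if $i'=i$.*

*Here $U_i,V_i,E_i$ are continuous semialgebraic maps of size $O(r^l)$, which depend on the block.*

*Proof* We divide the proof into four steps.

*Step 1. The gaps.* By (9),

$$P_i=\big(2\alpha u_i-r_ih_i,\ \ast,\ (-1)^i(\alpha\Delta_{i-1}u_i+h_i),\ 0\big),$$

$$Q_i=\big(\rho u_i,\ u_i/\mu+\chi_i,\ (-1)^i\rho r_iu_i,\ (-1)^i\rho r_i\big)+\tilde Q_i.$$

The entry $\ast$ is irrelevant, since every $X_{i'}$ vanishes in the second group. The remainder $\tilde Q_i$ is $O(r^l)$ and vanishes in the second group. Let $\tilde Y_i=O(r^l)$ be $Y_i$ with its second group replaced by zero. Choose

$$\varphi_i=\alpha\int_0^r\Delta_{i-1}\,dr_i,\qquad\psi_i=\langle u_i,\chi_i\rangle+J_i,\qquad J_i=\alpha\int_0^rr_i\,d\Delta_i.$$

The integrals are polynomials in $r$.

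We omit the index when a quantity is evaluated at $(i,m)$, and add a prime when it is evaluated at $(i',m')$. Put $t=r_i(m)$, $t'=r_{i'}(m')$ and $\sigma=(-1)^{i'-i}$. Then

$$\langle P,X'\rangle=(2\alpha+\sigma\alpha\Delta_{i-1}t')\langle u,u'\rangle+(\sigma t'-t)\langle h,u'\rangle,$$

where $\Delta_{i-1}$ is evaluated at $r$. By the second identity in (9),

$$\langle Q,Y'\rangle=\frac{\langle u,u'\rangle}\mu+\langle u,\chi'\rangle+\langle\chi,u'\rangle+\rho(t'-\sigma t)\langle u,w'\rangle+\sigma\alpha t\Delta'+\langle\tilde Q,\tilde Y'\rangle.$$

Since $\langle u,u'\rangle=1-\|u-u'\|^2/2$, we obtain

$$D^x=\Gamma^x+\alpha\Big(1+\frac{\sigma\Delta_{i-1}t'}2\Big)\|u-u'\|^2-(\sigma t'-t)\big(\langle h,u'-u\rangle+\langle h,u\rangle\big),\tag{12}$$

$$\begin{aligned}D^y={}&\Gamma^y+\frac{\|u-u'\|^2}{2\mu}+\langle u-u',\chi-\chi'\rangle\\&-\rho(t'-\sigma t)\big(\langle u-u',w'\rangle+\langle u',w'\rangle\big)-\langle\tilde Q,\tilde Y'-\tilde Y\rangle,\end{aligned}\tag{13}$$

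where

$$\Gamma^x=\varphi'-\varphi-\alpha\Delta_{i-1}(\sigma t'-t),\qquad\Gamma^y=J'-J-\alpha t(\sigma\Delta'-\Delta).$$

*Step 2. The terms $\Gamma$.* Both have the form

$$\Gamma=\int_a^{a'}\mathcal A\,d\mathcal B-\mathcal A(a)\big(\sigma\mathcal B(a')-\mathcal B(a)\big).$$

For $\Gamma^x$, take $a=r_{i-2}(m)$, $a'=r_{i'-2}(m')$, $\mathcal A(a)=\alpha a^{\nu+1}$ and $\mathcal B=\tau\circ\tau$. For $\Gamma^y$, take $a=r_{i-1}(m)$, $a'=r_{i'-1}(m')$, $\mathcal A=\alpha\tau$ and $\mathcal B(a)=a^{\nu+1}$. In both cases $\mathcal A,\mathcal B$ vanish at $0$ and increase on $[0,r_*]$.

If $\sigma=1$, then $\Gamma=\int_a^{a'}(\mathcal A-\mathcal A(a))\,d\mathcal B\ge0$. If $\sigma=-1$, integration by parts gives

$$\Gamma=\int_0^{a'}\mathcal A\,d\mathcal B+\int_0^a\mathcal B\,d\mathcal A+\mathcal A(a)\mathcal B(a')\ge c\bar r^{\nu+2}.$$

*Step 3. Proof of (i) and (ii).* By (10), (12) and (13),

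$$D\ge\Gamma+c\|u-u'\|^2-C\bar r^l\|u-u'\|-C\bar r^{2l}\ge\Gamma-C\bar r^{2l}.$$

Step 2 now gives (i) and (ii).

*Step 4. Proof of (iii).* Let $i'=i$, so that $\sigma=1$, and put $G=t'^{\,l}-t^l$. Since $|G|\ge\max\{t,t'\}^{l-1}|t'-t|$, (10) yields

$$|t'-t|\,(\|h\|+\|w'\|)\le C|G|.\tag{14}$$

Next, let $\kappa=O(r^{2l+1})$ be a continuous semialgebraic function on $M$. Put $\hat\kappa=\kappa/(lr_i^{l-1})$, extended by zero at $r=0$. Then $\hat\kappa$ is continuous, semialgebraic and $O(r^l)$. The inequality $|b^{1/l}-1-(b-1)/l|\le C(b-1)^2$ holds for all $b\ge0$. Applying it with $b=(t'/t)^l$ gives

$$|(t'-t)\kappa(m)-\hat\kappa(m)G|\le C|\kappa(m)|\,t^{1-2l}G^2\le CG^2.\tag{15}$$

The bound by $CG^2$ is trivial when $t=0$. Exchanging $m$ and $m'$ in (15), we also get

$$|(t'-t)\kappa(m')-\hat\kappa(m)G|\le|\hat\kappa(m')-\hat\kappa(m)|^2+CG^2.\tag{16}$$

In (12), use $\Gamma^x\ge0$, (14), Young's inequality, and (15) with $\kappa=\langle h_i,u_i\rangle$. This gives

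$$D^x\ge-\hat\kappa(m)G-CG^2,$$

which is (iii) with $U_i=\hat\kappa$, $V_i=r_i^l$ and $E_i=\sqrt C\,r_i^l$.

In (13), argue in the same way, using (16) with $\kappa=\rho\langle u_i,w_i\rangle$. This gives

$$D^y\ge-\hat\kappa(m)G-\langle\tilde Q,\tilde Y'-\tilde Y\rangle-C\big(G^2+\|\chi'-\chi\|^2+|\hat\kappa(m')-\hat\kappa(m)|^2\big),$$

which is (iii) with $U_i=(\hat\kappa,\tilde Q_i)$, $V_i=(r_i^l,\tilde Y_i)$ and $E_i=\sqrt C\,(r_i^l,\chi_i,\hat\kappa)$. □

**Theorem 3.3** (Universality at the threshold) *Assume (H4), $\rho>0$ and $\theta=1/2$. Let $K\subset\mathbb R^d$ be compact, convex and semialgebraic, let $T:K\to K$ be continuous and semialgebraic, and let $\gamma\in(1/2,1]$ be rational. There are steps $\varepsilon_j\in(0,1]$, with $j^\gamma\varepsilon_j$ tending to a positive limit, for which the algorithm reproduces the Mann iteration (5). The sequences obtained satisfy $\|z_k-z_{k-1}\|\to0$, and all their cluster points are critical for $L_\rho$.*

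*Proof* Add the programs of Lemmas 3.5 and 3.6. For each block, add also the program of Lemma 3.3, with the maps $U_i,V_i$ of Lemma 3.6(iii) and with $E_i$ enlarged to $(E_i,\,r^ls,\,r^l)$. We may take $\delta=Cr^l$, which satisfies the hypothesis of Lemma 3.3 for small $r_*$. Each total gap then satisfies

$$D\ge\begin{cases}\|r'^{\,l}s'-r^ls\|^2+(r'^{\,l}-r^l)^2,&i'=i,\\c\bar r^{2l-2}-C\bar r^{2l},&i'-i\text{ even and nonzero},\\c\bar r^{\nu+2}-C\bar r^{2l-2},&i'-i\text{ odd}.\end{cases}$$

Consider the run from $(s_0,r_*)$. Along it, $r>0$. The first bound is therefore positive unless $m'=m$. By (8), the other two are positive once $r_*$ is small enough. So Lemma 3.2 applies, with $f,g$ independent of $s_0$.

Both $x_{jN}$ and $y_{jN}$ contain $u(s_j)$, and hence $s_j$, as a component. The sequence $\{s_j\}$ obeys (5) with $\varepsilon_j=(\tau^{jN}(r_*))^{l+1}$. The iterates $\tau^k(r_*)$ decrease to zero, and $\tau(r)^{-\nu}-r^{-\nu}\to\nu$ as $r\to0$. Thus $\tau^k(r_*)\sim(\nu k)^{-1/\nu}$ and $\varepsilon_j\sim(\nu Nj)^{-\gamma}$.

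All coordinates of the run are $O(r)$, except for the two copies of $u_i$ in (11), and these change by $O(r^{l+1})$ per step. Hence $\|z_k-z_{k-1}\|\to0$. The optimality conditions for (3)-(4) give

$$\operatorname{dist}\big(0,\partial L_\rho(z_k)\big)\le C\big(\|z_k-z_{k-1}\|+\|z_{k-1}-z_{k-2}\|\big)\to0.$$

Since $L_\rho$ is continuous, the graph of $\partial L_\rho$ is closed, and every cluster point is critical. □

Applying Theorem 3.3 to the map of Lemma 2.3, and using Lemma 3.1(ii), we obtain the following.

**Corollary 3.1** *Assume (H4), $\rho>0$ and $\theta=1/2$. There are Lipschitz coercive semialgebraic $f,g$ and a bounded sequence generated by (3)-(4) for $L_\rho$ that does not converge, although every subproblem has a unique solution, $H_k$ is nonincreasing, $\|z_k-z_{k-1}\|\to0$, and every cluster point is critical.*

We can now state the classification.

**Theorem 3.4** (Classification) *Assume (H4), let $\rho\ge0$, and let $\gamma\in[0,1]$ be rational. The following are equivalent.*

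- (a) *For every compact convex semialgebraic set $K$ and every continuous semialgebraic map $T:K\to K$, the algorithm reproduces (5) for some steps $\varepsilon_j\in(0,1]$ with $j^\gamma\varepsilon_j$ tending to a positive limit.*
- (b) *$\rho>0$, and either $\theta>1/2$, or $\theta=1/2$ and $\gamma>1/2$.*

*Proof* Assume (b). The case $\theta=1/2$ is Theorem 3.3. Let $\theta>1/2$. If $\gamma=0$, apply Theorem 3.2 with $\varepsilon_j=1$. Otherwise write $\gamma=l/\nu$ with positive integers $l,\nu$. Apply Theorem 3.2 to the map

$$(s,r)\mapsto\big(s+r^l(Ts-s),\ r-r^{\nu+1}\big)$$

of $K\times[0,1/2]$, and start at $r=1/2$.

Conversely, apply (a) to the map of Lemma 2.3. Then

$$\frac{\varepsilon_j}3\le|s_{j+2}-s_j|\le\|\Pi\|\sum_{i=1}^N\|z_{jN+2i}-z_{jN+2i-2}\|.$$

If $\rho=0$ or $\theta<1/2$, Theorem 3.1 or Lemma 3.1(i) gives $\sum_j\varepsilon_j<\infty$, which contradicts $\gamma\le1$. If $\theta=1/2$, Lemma 3.1(ii) gives $\sum_j\varepsilon_j^2<\infty$, so $\gamma>1/2$. □

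## 4 Conclusion

On semialgebraic problems without coupling, negative inertia of any size produces at most an oscillation of period two in a bounded sequence. The same holds for the parallel variant when $\alpha,\beta>0$. With alternating updates, an arbitrarily weak quadratic coupling changes this. Above $\theta=1/2$ the algorithm can iterate any continuous semialgebraic self-map of a compact set. At $\theta=1/2$ it can run Mann iterations of such maps of convex sets, with steps of order $j^{-\gamma}$ for rational $\gamma\in(1/2,1]$, and the exponent $1/2$ is the exact limit. So the strict inequality in [6] cannot be relaxed even for sequences whose steps are known to vanish.

These are worst-case statements. The functions we construct are nonsmooth and depend on the parameters, and the initial points are chosen. We make no claim about generic data or about the smallest dimension in which these phenomena occur.
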